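# A Short Analysis of Incrementally Adaptive Weighted Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Auer and Gentile proved a loss bound for a Weighted Majority algorithm that tunes its learning rate on the current loss of the best expert. We give a short proof of this bound for the same algorithm and the same tuning. The proof uses the potential of the constant-rate analysis, with the number of experts $n$ replaced by $n^3$ in one place. A single differentiation shows that the changes of learning rate then cost nothing, so the one-trial bounds telescope.

For expert predictions and labels in $[-1,+1]$, and absolute loss scaled to $[0,1]$, the regret is at most $2\sqrt{2L^*\ln n}+5\ln n$, where $L^*$ is the loss of the best expert. This implies the original bound and removes its $(\ln n)\ln(1+L^*)$ term. If such a term is allowed, the same proof lowers the leading constant from $2\sqrt2$ to $3/\sqrt2$. For this algorithm, no smaller constant is valid for all $n$.

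## 1 Introduction

This paper is concerned with Theorem 1 of Auer and Gentile [AG00] (see also [ACG02]), which bounds the loss of an adaptive version of the Weighted Majority algorithm [LW94]. We begin with the constant-rate algorithm, since our proof is a small change to its analysis.

### 1.1 A motivating example

Suppose that an expert with cumulative loss $L$ gets weight proportional to $(1-\epsilon)^L$, where $\epsilon$ is fixed. The classical argument [LW94, FS97] bounds the loss of the algorithm in $T$ trials by the potential

$$\frac1\epsilon\ln\frac{n}{\sum_{i=1}^n(1-\epsilon)^{L_{i,T}}},$$

where $L_{i,T}$ is the loss of expert $i$. Up to lower-order terms, this is at most $L_T^*+\epsilon L_T^*/2+(\ln n)/\epsilon$, with $L_T^*=\min_iL_{i,T}$. The last expression is minimized at $\epsilon=\sqrt{2(\ln n)/L_T^*}$, and the adaptive algorithm follows this minimizer as it decreases over time.

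The classical argument would carry over if lowering $\epsilon$ never lowered the potential. To arrange this, we replace the numerator $n$ by $n^3$. This adds an offset $2(\ln n)/\epsilon$, which cancels within each trial and grows when $\epsilon$ is lowered. We only have to check that it grows fast enough.

### 1.2 The offset potential versus earlier analyses

The proof in [AG00] follows the log-weight of the current best expert and estimates three separate contributions to its change. One of them needs a lemma on ratios of exponential sums, proved by induction on the experts, an intermediate value argument and a case analysis. The trials are then classified by the behavior of the learning rate, and the accumulated errors are compared with an integral.

A shorter way to handle decreasing rates is to use the monotonicity of the *mix loss* in the rate, which is the power mean inequality. We take this idea from Kalnishkan and Vyugin [KV05]; see also [CZ10, Che10] and [REGK14, Lemma 2]. It leaves a sum of one-trial errors to be estimated, here of order $\sum_t\epsilon_tl_t$, where $l_t$ is the loss of the algorithm. Such sums are routine when the rate is tuned on time or on the algorithm's own performance. In [AG00] it is tuned on the best expert, whose loss may stand still while the algorithm's loss grows, so a further argument is needed.

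The closest such argument we know is that of Hutter and Poland [HP05, Theorem 8], for Follow the Perturbed Leader. They sum by parts and choose a special rate $\eta_t$ for which the leader's penalized loss is at most $1/(2\eta_t^2)$. The rate changes are then paid for by increments of $1/\eta_t$. Our offset rests on the same balance. By building it into the potential, we need neither a sum of errors nor summation by parts, and we keep the rate of [AG00]. For the corresponding rate, the bound of [HP05] retains a logarithmic term.

Leading constants below $2\sqrt2$ are known for other algorithms [YES04, REGK14]. In particular, AdaHedge [REGK14] attains $2$, which is smaller than our constants. Those results do not bound the loss of the algorithm studied here.

### 1.3 The learning model

In trial $t$ the algorithm sees the predictions $\boldsymbol x_t\in[-1,+1]^n$ of $n$ experts, outputs $\hat y_t$, and then sees the label $y_t\in[-1,+1]$. The losses of the algorithm and of expert $i$ are

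$$l_t=\tfrac12|y_t-\hat y_t|,\qquad l_{i,t}=\tfrac12|y_t-x_{t,i}|\in[0,1].$$

We write $L_t=\sum_{s\le t}l_s$, $L_{i,t}=\sum_{s\le t}l_{i,s}$ and $L_t^*=\min_iL_{i,t}$. Thus $L_0^*=0$ and $L_{t-1}^*\le L_t^*\le L_{t-1}^*+1$. We assume $n\ge2$, since for $n=1$ the algorithm copies the only expert and $L_T=L_T^*$.

## 2 A loss bound for adaptive Weighted Majority

Figure 1 shows the algorithm of [AG00]. Their parameter $\alpha_t$ is $1/(1-\epsilon_t)$. Note that $1/4=\epsilon_1\ge\epsilon_2\ge\cdots>0$.

> For $t=1,2,\dots$:
>
> 1. Set
> $$\epsilon_t=\min\left\{\frac14,\sqrt{\frac{2\ln n}{L_{t-1}^*}}\right\},\qquad w_{t,i}=\frac{(1-\epsilon_t)^{L_{i,t-1}}}{\sum_{j=1}^n(1-\epsilon_t)^{L_{j,t-1}}},$$
> where $\epsilon_t=1/4$ if $L^*_{t-1}=0$.
> 2. Receive $\boldsymbol x_t$ and output $\hat y_t=\boldsymbol w_t\cdot\boldsymbol x_t$.
> 3. Receive $y_t$ and suffer the loss $l_t$.

*Figure 1: The algorithm of Auer and Gentile.*

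**Theorem 1** *For every sequence of examples in $[-1,+1]^n\times[-1,+1]$ and every $T$, the algorithm in Figure 1 satisfies*

$$L_T\le L_T^*+2\sqrt{2L_T^*\ln n}+5\ln n .$$

This implies Theorem 1 of [AG00], which states, for examples in $\{-1,+1\}^n\times\{-1,+1\}$, that

$$L_T\le L_T^*+2\sqrt{2L_T^*\ln n}+\tfrac92(\ln n)\ln(1+L_T^*)+6\ln n+1 .$$

### 2.1 Analysis of the algorithm

Put $a=\ln n$. For $0<\epsilon\le1/4$ let $\eta=-\ln(1-\epsilon)$, and define the potential

$$\Phi_t(\epsilon)=\frac1\epsilon\ln\frac{n^3}{\sum_i(1-\epsilon)^{L_{i,t}}}=c(\epsilon)M_t(\epsilon)+\frac{2a}{\epsilon},$$

where

$$c(\epsilon)=\frac\eta\epsilon=1+\frac\epsilon2+\frac{\epsilon^2}3+\cdots,\qquad M_t(\epsilon)=-\frac1\eta\ln\Big(\frac1n\sum_ie^{-\eta L_{i,t}}\Big).$$

Primes denote derivatives in $\epsilon$. The series gives

$$0\le c'\le\frac12+\frac{2\epsilon}3+\frac{\epsilon^2}{1-\epsilon}\le\frac12+\epsilon,\qquad\text{hence}\qquad 1\le c\le1+\frac\epsilon2+\frac{\epsilon^2}2. \tag{1}$$

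The mix loss $M_t$ satisfies

$$M_t\le L_t^*+a/\eta,\qquad M_t'\le0. \tag{2}$$

For the first inequality, keep only the best expert in the sum. The second is the power mean inequality, which says that $(\frac1n\sum_ib_i^\eta)^{1/\eta}$ is nondecreasing in $\eta>0$ for positive $b_i$, applied to $b_i=e^{-L_{i,t}}$.

*A trial raises the potential by at least the loss.* By convexity, $(1-\epsilon_t)^{l_{i,t}}\le1-\epsilon_tl_{i,t}$ and $l_t\le\sum_iw_{t,i}l_{i,t}$. Therefore

$$\Phi_t(\epsilon_t)-\Phi_{t-1}(\epsilon_t)=-\frac1{\epsilon_t}\ln\sum_iw_{t,i}(1-\epsilon_t)^{l_{i,t}}\ge-\frac{\ln(1-\epsilon_tl_t)}{\epsilon_t}\ge l_t. \tag{3}$$

*Lowering the rate does not lower the potential.* Let $0<\epsilon\le\epsilon_t$, so that $L_t^*\le L^*_{t-1}+1\le2a/\epsilon^2+1$. Both $1$ and $a/\eta$ are at most $a/\epsilon$, so (2) gives $M_t\le2a(1+\epsilon)/\epsilon^2$. By (1) and (2),

$$(cM_t)'\le c'M_t\le\frac{a(1+2\epsilon)(1+\epsilon)}{\epsilon^2}\le\frac{a(1+4\epsilon)}{\epsilon^2}\le\frac{2a}{\epsilon^2}. \tag{4}$$

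Thus $\Phi_t'\le0$ on $(0,\epsilon_t]$, and $\Phi_t(\epsilon_t)\le\Phi_t(\epsilon_{t+1})$.

*Telescoping.* We now have $l_t\le\Phi_t(\epsilon_{t+1})-\Phi_{t-1}(\epsilon_t)$ for every $t$, and $\Phi_0(\epsilon_1)=8a$. Put $\epsilon=\epsilon_{T+1}$ and $R=\sqrt{2aL_T^*}$. The definition of the rate gives $\epsilon L_T^*\le R$, $\epsilon^2L_T^*\le2a$ and $a/\epsilon\le4a+R/2$. Summing over $t$ and using (2) and (1), we get

$$
\begin{aligned}
L_T\le\Phi_T(\epsilon)-8a&\le c(\epsilon)L_T^*+\frac{3a}\epsilon-8a\\
&\le\Big(L_T^*+\frac R2+a\Big)+3\Big(4a+\frac R2\Big)-8a=L_T^*+2R+5a .
\end{aligned}
$$

This is the bound of Theorem 1. $\square$

## 3 The leading constant

The last inequality in (4) gives away almost a factor of two when $\epsilon$ is small. Omitting it yields a second bound, which also implies that of [AG00].

**Theorem 2** *Under the assumptions of Theorem 1,*

$$L_T\le L_T^*+\tfrac32\sqrt{2L_T^*\ln n}+2(\ln n)\ln(1+L_T^*)+5\ln n .$$

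*Proof.* Replace the offset $2a/\epsilon$ in $\Phi_t$ by $a/\epsilon+4a\ln\frac1{4\epsilon}$. The new offset has derivative $-a(1+4\epsilon)/\epsilon^2$ and equals $4a$ at $\epsilon_1$. Inequality (3) is unchanged, and (4) still gives $\Phi_t'\le0$ on $(0,\epsilon_t]$. With $\epsilon=\epsilon_{T+1}$ and $R$ as above, telescoping gives

$$L_T\le c(\epsilon)L_T^*+\frac{2a}\epsilon+4a\ln\frac1{4\epsilon}-4a\le L_T^*+\frac32R+5a+4a\ln\frac1{4\epsilon}.$$

Finally, $(4\epsilon)^{-2}=\max\{1,L_T^*/(32a)\}\le1+L_T^*$. $\square$

The next result shows that the factor $3/2$ cannot be replaced by a smaller one that is independent of $n$.

**Theorem 3** *Fix $n\ge2$. For every integer $L\ge1$ there is a finite sequence of examples in $\{-1,+1\}^n\times\{-1,+1\}$, of some length $T$, on which $L_T^*=L$ and the algorithm in Figure 1 satisfies*

$$L_T\ge L+\Big(\frac32-\frac1n-o(1)\Big)\sqrt{2L\ln n}\qquad(L\to\infty).$$

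*Proof.* All labels are $+1$, so an expert errs when it predicts $-1$. Let $\delta_k$ be the value of $\epsilon_t$ when $L_{t-1}^*=k$, and let $R=\sqrt{2aL}$.

The sequence starts with cycles $k=0,\dots,L-1$ of $n$ trials each. In trial $j=0,\dots,n-1$ of a cycle, only expert $j+1$ errs. The rate is $\delta_k$ throughout cycle $k$, so the loss of the algorithm in that cycle is

$$\sum_{j=0}^{n-1}\frac1{n-j\delta_k}\ge\sum_{j=0}^{n-1}\Big(\frac1n+\frac{j\delta_k}{n^2}\Big)=1+\Big(1-\frac1n\Big)\frac{\delta_k}2 .$$

Since $\sum_{k<L}\delta_k=(2+o(1))R$, the cycles contribute at least $L+(1-1/n-o(1))R$. After them every expert has loss $L$.

From then on, all experts except the first err in every trial. The best loss stays at $L$ and the rate stays at $\delta_L$. With $\eta=-\ln(1-\delta_L)$, the successive losses of the algorithm are $g(0),g(1),\dots$, where

$$g(s)=\frac{(n-1)e^{-\eta s}}{1+(n-1)e^{-\eta s}} .$$

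As $g$ is decreasing, $\sum_{s\ge0}g(s)\ge\int_0^\infty g(s)\,ds=a/\eta$. (This constant-rate computation also appears in [DEEK26, Proposition A.3].) Hence finitely many of these trials contribute at least $a/\eta-1=(1/2-o(1))R$. Adding the two contributions proves the claim. $\square$

## 4 Conclusions

The Weighted Majority bound of Auer and Gentile follows from the constant-rate inequality (3) and the derivative estimate (4). The choice of offset determines the form of the result: one choice removes the logarithmic term, and another gives the best leading constant that holds for this algorithm for all $n$. The self-confident $p$-norm algorithms of [AG00] have a separate analysis, which we have not treated.
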